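# Reaching SELI: Gradient Descent and Neural Collapse under Arbitrary Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With imbalanced classes, the max-margin solutions of the unconstrained features model follow the *simplex-encoded-labels interpolation* (SELI) geometry. Thrampoulidis, Kini, Vakilian and Behnia, who introduced this geometry, conjectured that unregularized gradient descent converges to it. We prove this convergence for any number of classes and any class sizes, from every sufficiently large and nearly isotropic initialization. The result covers gradient descent and minibatch SGD with a constant step size, and it holds with high probability for the standard fan-in Gaussian initialization at polynomial width. Under STEP imbalance the initialization may have any fixed scale. We also determine every margin up to an additive $o(1)$. It follows that the normalized logits converge at rate exactly $1/\log t$ for imbalanced multiclass data, and strictly faster otherwise.

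## 1 Introduction

Does training find the geometry that a max-margin problem predicts? If so, how does the speed depend on the class sizes? For linear classifiers the max-margin problem is convex and these questions are well understood [16]. They become difficult once the features are learned as well.

Neural collapse [15] is a natural test case. Its standard model is the unconstrained features model (UFM) [7, 13]. The main theorem of Thrampoulidis et al. [17] says that, under STEP imbalance, every global minimizer of the UFM max-margin problem has the SELI geometry. That problem is non-convex, and general results place the limits of gradient descent (GD) only among its KKT points [10, 12]. Convergence to SELI was therefore left as Conjecture (C1) of [17]. The same paper observed in experiments that imbalance slows convergence.

Here we ask: *do the iterates of GD, started at random, reach the SELI geometry, and at what rate?*

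**Contributions.** We strengthen the theorem of [17] from a statement about minimizers to a statement about training.

- For arbitrary class sizes, GD and SGD reach SELI from any large, nearly isotropic initialization. They stay near one explicit curve throughout training (Theorem 1).
- Under STEP imbalance, the setting of the conjecture, the initialization need not be large (Theorem 2).
- Every run that reaches SELI obeys the same asymptotic law, which gives each margin up to $o(1)$ (Theorem 3).

| | Classes | Algorithm | Initialization | Limit |
|---|---|---|---|---|
| [10, 12] | any | gradient flow | small loss | some KKT point |
| [8] | $2^m$, balanced | gradient flow | Hadamard | simplex ETF |
| **Theorem 1** | **any** | **GD, SGD** | nearly isotropic, large | **SELI** |
| **Theorem 2** | STEP | **GD, SGD** | nearly isotropic, any scale | **SELI** |

*Table 1: Convergence results for the unregularized multiclass UFM with cross-entropy loss.*

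We do not prove the conjecture for every initialization. Section 5 says what remains open.

### 1.1 Related works

**Geometry of minimizers.** Hong and Ling [9] study the regularized UFM under imbalance. Abrahao [1, Thm. 2] extends the theorem of [17], including the sign condition on the multipliers, to general class counts and class-dependent weight decay. We therefore do not claim the description of the minimizers (Proposition 1) as new. These results concern minimizers, not training dynamics.

**Dynamics.** The closest work is by Garrod, Keating and Thrampoulidis [8]. They prove that gradient flow reaches the simplex equiangular tight frame (ETF) for $2^m$ balanced classes, when the initial singular vectors come from a Hadamard matrix. Such initializations form a null set, although their singular values may be arbitrary, which our theorems do not allow. Their sequel [20] shows that width pushes the early dynamics of randomly initialized networks towards the ETF. To our knowledge, convergence from a random initialization had not been proved for a general number of classes, even with balanced data.

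**Implicit bias.** Gunasekar et al. [21] and Chizat and Bach [3] obtain globally optimal margins for factorized and infinitely wide models. Both assume that the normalized loss gradients converge. We prove that convergence in our setting.

**Ideas we use.** The picture of a path from the kernel regime to the rich regime comes from Moroshko et al. [14], who obtain it for diagonal networks under a stability assumption. We use $\log(1/\text{loss})$ as a smoothed margin, as in [12], and treat normalized gradients as dual variables, as in [11]. The conserved quantity of Appendix B is standard [6]. Its consequences for exactly isotropic initializations are studied in [18], and its drift under discrete steps is controlled in [19]. The first phase of our analysis is a lazy-training argument [4].

### 1.2 Organization

Section 2 describes the model. Section 3 states the convergence theorems and sketches their proofs, and Section 4 gives the rates. The remaining proofs are in the Supplementary Material.

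**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. We set $P=I_k-\frac1k\mathbf 1\mathbf 1^\top$. Unless stated otherwise, $O(\cdot)$, $o(\cdot)$ and $\sim$ refer to $t\to\infty$ along a fixed run.

## 2 Problem setup

There are $k\ge2$ classes with sizes $n_1,\dots,n_k\ge1$, and $n=\sum_c n_c$ examples with labels $y_i$. The UFM trains classifiers $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ and embeddings $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$, where $d\ge k-1$. The margins and the cross-entropy loss are
$$m_{ci}=(w_{y_i}-w_c)^\top h_i\quad(c\ne y_i),\qquad L=\sum_i L_i,\qquad L_i=\log\Big(1+\sum_{c\ne y_i}e^{-m_{ci}}\Big).$$
We speak of *STEP imbalance* when the $n_c$ take at most two values.

### 2.1 The UF-SVM and the SELI geometry

Let $Y\in\mathbb R^{k\times n}$ be the one-hot label matrix. The simplex-encoded label (SEL) matrix is $\hat Z=PY$, with compact SVD $\hat Z=V\Lambda U^\top$. A pair $(W,H)$ has the SELI geometry if the Gram matrix of $[W,H]$ is a positive multiple of
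$$\hat M=\begin{bmatrix}V\Lambda V^\top&\hat Z\\ \hat Z^\top&U\Lambda U^\top\end{bmatrix}.$$
The max-margin problem, called the UF-SVM, minimizes $\frac12\|W\|_F^2+\frac12\|H\|_F^2$ subject to all $m_{ci}\ge1$.

**Proposition 1** ([17] for STEP imbalance, [1] in general). *The UF-SVM has value $\|\hat Z\|_*$. Its minimizers are exactly the pairs with Gram matrix $\hat M$.*

Appendix A contains a short proof.

### 2.2 Training

Let $G=Y-\operatorname{softmax}(W^\top H)$, with the softmax taken columnwise. An *epoch* partitions the examples into nonempty batches. For each batch $\mathcal B$ in turn, it updates
$$(W,H)\leftarrow(W+\eta HG_{\mathcal B}^\top,\;H+\eta WG_{\mathcal B}),\tag{1}$$
where $G_{\mathcal B}$ is the current $G$ with the columns outside $\mathcal B$ set to zero. The batches and their order are arbitrary and may change between epochs. A single batch gives GD, and random batches give SGD with reshuffling. The index $t$ counts epochs.

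Since $\mathbf 1^\top G=0$, the mean classifier never moves, and $(WP,H)$ also follows (1), with the same margins. We therefore replace $W$ by $WP$ throughout. This does not affect the limiting direction of a diverging run. We track
$$M=[W,H]^\top[W,H]=\begin{bmatrix}M_W&Z\\ Z^\top&M_H\end{bmatrix}.$$

**Definition 1.** A run *reaches SELI* if $M_t/\alpha_t\to\hat M$ for some scalars $\alpha_t\to\infty$.

Some condition on the initialization is necessary. The update (1) never increases the rank of $[W,H]$, while $\hat M$ has rank $k-1$.

## 3 Convergence of gradient descent: SELI geometry

Our results are stated in terms of a curve of Gram matrices that joins an isotropic initialization to the SELI ray.

**Definition 2** (SELI path). For $a,b\ge0$, let $s=(a+b)/2$ and $\delta=(a-b)/2$. For $\gamma\ge0$, set
$$M^{a,b}(\gamma)=\begin{bmatrix}\delta P+(s^2P+\gamma^2\hat Z\hat Z^\top)^{1/2}&\gamma\hat Z\\ \gamma\hat Z^\top&-\delta I+(s^2I+\gamma^2\hat Z^\top\hat Z)^{1/2}\end{bmatrix}.$$

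The path starts at $M^{a,b}(0)=\operatorname{diag}(aP,bI)$ and satisfies
$$\|M^{a,b}(\gamma)-\gamma\hat M\|\le2s.\tag{2}$$

**Theorem 1** (Arbitrary class sizes). *There is an absolute constant $C$ with the following property. Take any class sizes, any $d\ge k-1$ and any $a,b\ge0$. Let $\varepsilon=n^{-C}$, and suppose that $s\ge1/\varepsilon$ and*
$$\|M_0-\operatorname{diag}(aP,bI)\|\le\varepsilon s,\qquad 0<\eta\le\varepsilon/s.\tag{3}$$
*Then:*

1. *The loss $L$ decreases at every epoch and tends to zero.*
2. *For all $t\ge0$, $\|M_t-M^{a,b}(\gamma_t)\|\le s/10$, where $\gamma_t$ is the value of $\max\{0,\log(1/L)\}$ at epoch $t$.*
3. *The run reaches SELI. In fact, $M_t/\log t\to\hat M$.*

**No assumption on the trajectory.** The hypotheses involve only the starting point and the step size. The initial model may misclassify most examples.

**Minimal width.** Taking $b=0$ gives a nonempty open set of admissible initializations already at $d=k-1$. The classifiers then start near an ETF. For imbalanced multiclass data, training moves them away from it.

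### 3.1 STEP imbalance: every scale

**Theorem 2.** *Fix STEP-imbalanced class sizes and $s_0>0$. There is $\varepsilon\in(0,1)$, depending only on these, such that every run satisfying (3) with $s\ge s_0$ has $M_t/\log t\to\hat M$.*

### 3.2 Random initialization

**Corollary 1.** *Draw the entries of $W_0$ (before centering) and $H_0$ independently from $\mathcal N(0,a/d)$ and $\mathcal N(0,b/d)$. Let $s$, $\varepsilon$ and $\eta$ be as in Theorem 1 or Theorem 2. If $d\ge288\,n/\varepsilon^2$, then $M_t/\log t\to\hat M$ with probability at least $1-2e^{-\varepsilon^2d/288}$.*

*Proof.* We have $M_0=S(\Gamma^\top\Gamma/d)S$, where $S=\operatorname{diag}(\sqrt aP,\sqrt bI)$ and $\Gamma$ is a standard Gaussian $d\times(k+n)$ matrix. With probability at least $1-2e^{-x^2/2}$, all singular values of $\Gamma$ are within $\sqrt{k+n}+x$ of $\sqrt d$ [5]. Taking $x=\varepsilon\sqrt d/12$ gives $\|\Gamma^\top\Gamma/d-I\|\le\varepsilon/2$. Since $\|S\|^2\le2s$, condition (3) follows. ∎

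The UFM is a two-layer linear network with inputs $e_i\in\mathbb R^n$. Its fan-in initialization has variances $1/d$ and $1/n$, so $a=1$ and $b=d/n$. Theorem 1 covers it for all class sizes once $d$ exceeds a fixed power of $n$. Xavier initialization has $1\le s\le2$ for $d\ge n$, so Theorem 2 covers it at large width.

### 3.3 Proof sketch

To first order, an epoch moves the logits by $\eta\,\mathcal T(G)$, where
$$\mathcal T(G)=M_WG+GM_H.$$
The proof of Theorem 1 has three ingredients.

First, $WW^\top-HH^\top$ is nearly conserved. This makes $M$ a function of $Z$, up to an error that does not grow with time (Lemma B.1). In particular, $M$ is near the SELI path whenever the margins are nearly equal.

Second, on the path, the equation $\mathcal T(B)=2\hat Z$ has an explicit solution. It has the sign pattern of a cross-entropy gradient for every $\gamma$ (Lemma A.1). So the loss can always produce a gradient that raises all margins at the same speed.

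Third, training steers the normalized gradient towards that solution. The Kullback–Leibler divergence between the two decreases whenever it is large, and it controls the spread of the margins (Proposition C.1).

For Theorem 2, symmetry shows that the exactly isotropic gradient flow grows at the largest possible exponential rate. This forces it close to the SELI ray, where the third ingredient applies.

**Remark 3.1** (Relation to earlier proofs). In [17, 1], one certificate with the correct signs identifies the minimizer. We use a one-parameter family of certificates, ending at that one, to guide the trajectory. The divergence in [8] compares singular values of the logits, and requires fixed singular vectors. Ours compares dual variables and allows the singular vectors to move.

## 4 The role of imbalance

### 4.1 Exact asymptotics

For $c\ne y$, define
$$\beta_{cy}=\frac2\pi\int_0^\infty\frac{dv}{(v^2+n_c)(v^2+n_y)\sum_{l=1}^k(v^2+n_l)^{-1}}.\tag{4}$$

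**Theorem 3.** *Take any class sizes, any initialization and any $\eta>0$. If the run reaches SELI, even along a subsequence of epochs, then*
$$L\sim\frac{\|\hat Z\|_*}{2\eta\,t\log t},\qquad M_t=\log(t\log t)\,\hat M+O(1),$$
*and every margin satisfies*
$$m_{ci}(t)=\log(2\eta\,t\log t)-\log\beta_{cy_i}+o(1).$$

The margin expansion does not depend on the initialization, the width or the batches. It is a non-convex counterpart of the refined expansion for linear classifiers in [16].

### 4.2 Imbalance slows convergence

Let $E$ be the logit matrix with $\mathbf 1^\top E=0$ and margins $-\log\beta_{cy_i}$. Set $\kappa=\min_x\|E-x\hat Z\|_F/\|\hat Z\|_F$.

**Corollary 2.** *Every run that reaches SELI satisfies*
$$\Big\|\frac{Z_t}{\|Z_t\|_F}-\frac{\hat Z}{\|\hat Z\|_F}\Big\|_F=\frac{\kappa+o(1)}{\log t}.$$
*Moreover, $\kappa=0$ if and only if $k=2$ or the classes are balanced.*

*Proof.* By Theorem 3, $Z_t=\log(2\eta t\log t)\hat Z+E+o(1)$. Normalizing gives the formula. We have $\kappa=0$ exactly when all $\beta_{cy}$ are equal. By (4), this holds for $k=2$ and for balanced classes. Otherwise, choose three distinct classes $c,c',y$ with $n_c<n_{c'}$. Then $\beta_{cy}>\beta_{c'y}$. ∎

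For example, suppose $k\ge4$ and half of the classes are $R$ times larger than the rest. By Lemma A.1, $-\beta_{cy_i}$ is the $(c,i)$ entry of $VU^\top$, which is computed for this case in [17]. In the limit, a margin between two majority classes exceeds one between two minority classes by
$$\log\frac{2-\sqrt{2/(R+1)}}{2/\sqrt R-\sqrt{2/(R+1)}}.$$
This is $\frac12\log R$ up to a term bounded in $R$, which quantifies the slowdown seen in the experiments of [17].

**Remark 4.1** (Embeddings collapse only in relative terms). Suppose $a=b$ in Theorem 1, and let $i\ne i'$ share a label. Since $\hat Z(e_i-e_{i'})=0$, statement 2 gives $1.8\,b\le\|h_i-h_{i'}\|_2^2\le2.2\,b$ at every epoch. The normalized within-class variance thus decays at rate exactly $1/\log t$, even for balanced data.

## 5 Outlook: beyond isotropy

Two cases of Conjecture (C1) remain open. The first is initializations far from isotropic, such as Gaussian ones with equal variances and $d\ll n$. The second is small initializations when the class sizes take three or more values. The proof of Theorem 2 uses STEP imbalance only to obtain the growth bound (C.6), so proving that bound in general would remove the scale condition.

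We have not optimized the exponent $C$, and the tolerance in Theorem 2 is not explicit. The limits are also slow. Along the SELI path, the diagonal blocks of $M_t$ approach their final shape only once $\log t$ is large compared with the initial scale.

## References

1. B. Abrahao. Neural collapse is forbidden: information floors in language models. arXiv:2607.09487, 2026.
2. R. Bhatia. *Matrix Analysis*. Springer, 1997.
3. L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
4. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
5. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
6. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
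7. C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. PNAS, 2021.
8. C. Garrod, J. Keating, C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.
9. W. Hong, S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. JMLR, 2024.
10. W. Ji, Y. Lu, Y. Zhang, Z. Deng, W. Su. An unconstrained layer-peeled perspective on neural collapse. ICLR, 2022.
11. Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
12. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
13. D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
14. E. Moroshko, S. Gunasekar, B. Woodworth, J. Lee, N. Srebro, D. Soudry. Implicit bias in deep linear classification: initialization scale vs training accuracy. NeurIPS, 2020.
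15. V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
16. D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
17. C. Thrampoulidis, G. Kini, V. Vakilian, T. Behnia. Imbalance trouble: revisiting neural-collapse geometry. NeurIPS, 2022. arXiv:2208.05512.
18. A. Varre, M.-L. Vladarean, L. Pillaud-Vivien, N. Flammarion. On the spectral bias of two-layer linear networks. NeurIPS, 2023.
19. S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
20. C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087, 2026.
21. S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

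---

## Roadmap to the Supplementary Material

Appendix A constructs the certificates. Appendix B controls the Gram matrix and the effect of one epoch. Appendix C proves the three theorems.

We write $x\lesssim y$ if $x\le n^Ky$ for an absolute constant $K$, and $O_n(y)$ for a quantity of norm $\lesssim y$. Since $n\ge2$, this absorbs numerical constants.

We regard $\theta=[W,H]$ and $M$ as operators on $\mathcal E=\mathbf 1^\perp\oplus\mathbb R^n$, where $P$ is the identity of the first summand. A $k\times n$ matrix $X$ is *centered* if $\mathbf 1^\top X=0$. The operator $\mathcal T$ acts on centered matrices. We set
$$\widetilde X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},\qquad J=\begin{bmatrix}P&0\\0&-I\end{bmatrix},\qquad\text{so that}\quad\widetilde XJ=-J\widetilde X.$$
The update (1) reads $\theta\leftarrow\theta(I+\eta\widetilde G_{\mathcal B})$. Appending zero rows to $\theta$ does not change $M_t$, so we assume $d\ge n+k-1$.

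We use Weyl's inequality and three further facts about symmetric matrices [2]:

- The square root is operator monotone.
- $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for $X,X'\succeq0$.
- $\|f(X)-f(X')\|_F\le\|X-X'\|_F$ for every 1-Lipschitz function $f$.

## A Properties of the SEL matrix

### A.1 Basic facts

Let $j$ range over the pairs $(c,i)$ with $c\ne y_i$. There are fewer than $n^2$ of them. On centered matrices, define the margin map $m(X)_{ci}=X[y_i,i]-X[c,i]$. Its adjoint is $m^*p=\sum p_{ci}(e_{y_i}-e_c)e_i^\top$.

The matrix $mm^*$ is block diagonal with blocks $I+\mathbf 1\mathbf 1^\top$. Hence $m$ is a bijection with singular values in $[1,\sqrt k]$. Also $\|m(X)\|_\infty\le2\|X\|$. All margins of $\hat Z$ equal $1$, so
$$\langle m^*p,\hat Z\rangle=\sum_jp_j.\tag{A.1}$$
With $N=\operatorname{diag}(n_c)$, we have $\hat Z\hat Z^\top=PNP$, and so $P\preceq\hat Z\hat Z^\top\preceq nP$.

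The negative gradient of $L$ in $Z$ is $G=m^*p$, where $p_{ci}=e^{-m_{ci}-L_i}$. Define
$$\ell=\sum_jp_j=\sum_i(1-e^{-L_i}),\qquad q=p/\ell,\qquad Q=m^*q=G/\ell.$$
Then $q$ is a probability vector, and
$$Le^{-L}\le1-e^{-L}\le\ell\le\min\{L,n\},\qquad 1/n\le\|Q\|_F\le\sqrt k.\tag{A.2}$$
Let $\xi_j=m_j-\log(1/L)$. Since $\xi_{ci}+\log q_{ci}=\log(L/\ell)-L_i$ is a difference of two numbers in $[0,L]$,
$$|\xi_j+\log q_j|\le L.\tag{A.3}$$

### A.2 A path of certificates

Fix $a,b,\gamma\ge0$ with $r:=s+\gamma>0$. Let $\mathcal T_\gamma$ be the operator $\mathcal T$ at $M^{a,b}(\gamma)$:
$$\mathcal T_\gamma(X)=(s^2P+\gamma^2\hat Z\hat Z^\top)^{1/2}X+X(s^2I+\gamma^2\hat Z^\top\hat Z)^{1/2}.$$
The first square root is at least $\gamma P$ and the second is at least $sI$. Therefore
$$\mathcal T_\gamma\succeq r,\qquad \mathcal T_\gamma(B_\gamma)=2\hat Z\quad\text{for}\quad B_\gamma:=V\Lambda(s^2I+\gamma^2\Lambda^2)^{-1/2}U^\top.\tag{A.4}$$

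**Lemma A.1.** *We have $B_\gamma=m^*\beta(\gamma)$, where*
$$\beta(\gamma)_{ci}=\frac2\pi\int_0^\infty\frac{dv}{x_c\,x_{y_i}\sum_lx_l^{-1}},\qquad x_l=v^2+s^2+\gamma^2n_l.$$
*The probability vector $q^\star(\gamma)$ proportional to $\beta(\gamma)$ satisfies*
$$q_j^\star(\gamma)\ge n^{-4},\qquad\Big|\frac{d}{d\gamma}\log q_j^\star(\gamma)\Big|\le\frac{24n}{r}.$$
*Finally, $VU^\top=m^*\beta$, where $\beta$ has entries $\beta_{cy_i}$ from (4), and $q^\star(\gamma)\to\beta/\|\hat Z\|_*$ as $\gamma\to\infty$.*

*Proof.* Let $X=\operatorname{diag}(x_l)$. On $\mathbf 1^\perp$, the inverse of $PXP=(v^2+s^2)P+\gamma^2\hat Z\hat Z^\top$ is
$$R_v=X^{-1}-\frac{X^{-1}\mathbf 1\mathbf 1^\top X^{-1}}{\mathbf 1^\top X^{-1}\mathbf 1}.$$
Indeed, $R_v$ is symmetric, $R_v\mathbf 1=0$ and $PXR_v=P$. The identity $x^{-1/2}=\frac2\pi\int_0^\infty(v^2+x)^{-1}dv$ now gives $B_\gamma=\frac2\pi\int_0^\infty R_vY\,dv$. A centered matrix $B$ equals $m^*p$ with $p_{ci}=-B[c,i]$. Reading off the entries proves the formula.

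Since $x_l/x_{l'}\le n$, any two entries of $\beta(\gamma)$ have ratio at most $n^2$. This gives $q_j^\star\ge n^{-4}$. Next,
$$0\le\partial_\gamma\log x_l\le\frac{2n\gamma}{s^2+\gamma^2}\le\frac{4n}r.$$
So each integrand has logarithmic derivative at most $12n/r$ in absolute value. The same bound passes to $\beta(\gamma)_j$ and to $\sum_j\beta(\gamma)_j$, which gives the derivative estimate.

The case $s=0$, $\gamma=1$ gives $VU^\top=m^*\beta$, and (A.1) gives $\sum_j\beta_j=\|\hat Z\|_*$. The limit follows from $\gamma B_\gamma\to VU^\top$. ∎

**Proof of Proposition 1.** Let $B=VU^\top$, so that $BB^\top=P$. Then $\|W\|_F\ge\|WB\|_F$, with equality exactly when $W=WP$. For a feasible pair,
$$\tfrac12\|W\|_F^2+\tfrac12\|H\|_F^2\ge\tfrac12\|H-WB\|_F^2+\sum_j\beta_jm_j\ge\|\hat Z\|_*.$$
Since all $\beta_j>0$, equality forces $W=WP$, $Z=\hat Z$ and $H=WB$. Then $M_W=\hat ZB^\top=V\Lambda V^\top$ and $M_H=B^\top M_WB=U\Lambda U^\top$. Conversely, $\hat M$ is positive semidefinite of rank $k-1$, is feasible, and attains the bound. ∎

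## B The Gram matrix during training

### B.1 The logits determine the Gram matrix

Let $\Delta=\theta J\theta^\top=WW^\top-HH^\top$. Let $\omega$ be the $\ell_\infty$ distance between the decreasingly ordered eigenvalues of $\Delta$ and the list
$$(\underbrace{a,\dots,a}_{k-1},0,\dots,0,\underbrace{-b,\dots,-b}_{n}).$$
By Weyl's inequality, $\omega$ is 1-Lipschitz in $\Delta$. For $a=b=0$, we have $\omega=\|\Delta\|=\|M^{1/2}JM^{1/2}\|$.

**Lemma B.1.** *For all $\theta$ and all $a,b,\gamma\ge0$,*
$$\|M-M^{a,b}(\gamma)\|\le2\omega+3\|Z-\gamma\hat Z\|_F.$$
*If $\omega=0$, then $\mathcal T\succeq2s$.*

*Proof.* Put $\mathcal M(Z)=\delta J+\widetilde Z+(s^2I+\widetilde Z^2)^{1/2}$, so that $M^{a,b}(\gamma)=\mathcal M(\gamma\hat Z)$. The function $\sqrt{s^2+x^2}$ is 1-Lipschitz, so $\|\mathcal M(Z)-\mathcal M(Z')\|\le3\|Z-Z'\|_F$. Both claims therefore follow from
$$\|M-\mathcal M(Z)\|\le2\omega.\tag{B.1}$$

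By continuity, it suffices to prove (B.1) when $\theta$ is injective on $\mathcal E$. Then $\Delta$ has $k-1$ positive and $n$ negative eigenvalues. Write $\Delta=\Omega JD\Omega^\top$, where $\Omega$ is an isometry from $\mathcal E$ onto the range of $\theta$, and
$$D=\operatorname{diag}(D_1,D_2)\succ0,\qquad\|D_1-aP\|\le\omega,\qquad\|D_2-bI\|\le\omega.$$
Let $\Psi=\theta^\top\Omega D^{-1/2}$. Then $M=\Psi D\Psi^\top$ and $\Psi^\top J\Psi=J$. The latter implies $\Psi J\Psi^\top=J$. Hence, for any $a',b'\ge0$,
$$MJM-(a'-b')M-a'b'J=\Psi\begin{bmatrix}(D_1-a')(D_1+b')&0\\0&-(D_2+a')(D_2-b')\end{bmatrix}\Psi^\top.$$
With $s'=(a'+b')/2$ and $\delta'=(a'-b')/2$, the diagonal blocks of the left side are
$$(M_W-\delta')^2-(s'^2+ZZ^\top)\qquad\text{and}\qquad(s'^2+Z^\top Z)-(M_H+\delta')^2.$$

Take $a'=a+\omega$ and $b'=\max\{b-\omega,0\}$. The right side is then negative semidefinite, and so are both blocks. In particular, $|x+\delta'|\ge s'$ for every eigenvalue $x$ of $M_H$. Since $x>0\ge-a'=-s'-\delta'$, this gives $M_H+\delta'\succeq0$. Taking square roots,
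$$M_W-\delta'\preceq(s'^2+ZZ^\top)^{1/2},\qquad M_H+\delta'\succeq(s'^2+Z^\top Z)^{1/2}.$$

Now take $a'=\max\{a-\omega,0\}$ and $b'=b+\omega$. The right side is positive semidefinite. The same argument, using $M_W\succ0$, gives the two reverse inequalities. In both cases $|s'-s|\le\omega$ and $|\delta'-\delta|\le\omega$. Since $M-\mathcal M(Z)$ is block diagonal, (B.1) follows. ∎

### B.2 One epoch

Let $\mu=1+\|M\|$ and $\bar\eta=\eta\ell$. A superscript $+$ denotes the value one epoch later.

Call $M$ *regular at level $\gamma$* if $1+\|M-M^{a,b}(\gamma)\|\le r/4$, where $r=s+\gamma$. We have $\|\mathcal T-\mathcal T_\gamma\|\le2\|M-M^{a,b}(\gamma)\|$ and $\|M^{a,b}(\gamma)\|\le2\sqrt n\,r$. Together with (A.4), regularity therefore gives
$$\mathcal T\succeq r/2,\qquad r/4\le\mu\le2nr.\tag{B.2}$$

**Lemma B.2.** *There is an absolute constant $K_0$ such that, if $\bar\eta\mu\le n^{-K_0}$, then*
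$$M^+=M+\bar\eta(\widetilde QM+M\widetilde Q)+O_n(\bar\eta^2\mu^2),\tag{B.3}$$
$$Z^+=Z+\bar\eta\,\mathcal TQ+O_n(\bar\eta^2\mu^2),\qquad L^+=L-\ell\bar\eta\langle Q,\mathcal TQ\rangle+O_n(\ell\bar\eta^2\mu^2).\tag{B.4}$$
*If $M$ is also regular at some level, then*
$$\ell\bar\eta\mu\lesssim L-L^+,\qquad|\omega^+-\omega|\lesssim\eta(L-L^+).\tag{B.5}$$

*Proof.* Each $\log p_j$ is 2-Lipschitz in the margins for the $\ell_\infty$ norm. Hence, if $\|Z'-Z\|\le1$, the corresponding gradients satisfy
$$\|G'-G\|_F\lesssim\ell\,\|Z'-Z\|.\tag{B.6}$$
A batch step from a point $M'$ changes it by
$$\eta(\widetilde G'_{\mathcal B}M'+M'\widetilde G'_{\mathcal B})+\eta^2\widetilde G'_{\mathcal B}M'\widetilde G'_{\mathcal B}.$$
This is $O_n(\bar\eta\mu)$ as long as $\|M'-M\|\le1$. An epoch has at most $n$ steps. So for large $K_0$, induction shows that every iterate within the epoch is at distance $O_n(\bar\eta\mu)\le1$ from $M$.

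Replacing $(G',M')$ by $(G,M)$ in the linear term and dropping the quadratic term now costs $O_n(\bar\eta^2\mu^2)$. Summing over batches, with $\sum_{\mathcal B}G_{\mathcal B}=\ell Q$, proves (B.3). Its off-diagonal block is the formula for $Z^+$. Integrating the gradient from $Z$ to $Z^+$ and using (B.6) gives the formula for $L^+$.

If $M$ is regular, (A.2) and (B.2) give $\langle Q,\mathcal TQ\rangle\ge\mu/(4n^3)$. For large $K_0$, this yields the first bound in (B.5). Because $\widetilde G'_{\mathcal B}$ anticommutes with $J$, a batch step changes $\Delta$ by
$$\eta^2\theta'\widetilde G'_{\mathcal B}J\widetilde G'_{\mathcal B}\theta'^\top=O_n(\bar\eta^2\mu).$$
Since $\bar\eta^2\mu=\eta\cdot\ell\bar\eta\mu$, the second bound follows from the first. ∎

## C Proofs for Sections 3 and 4

From here on, a subscript $t$ on $L$, $\gamma$ and similar quantities denotes the epoch.

### C.1 A trapping region

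**Proposition C.1.** *There is an absolute constant $K_1$ such that the following holds with $\varepsilon_1=n^{-K_1}$. Fix $a,b\ge0$, and write $\gamma=\log(1/L)$ and $r=s+\gamma$. Suppose that at some epoch $t_0$,*
$$L\le\varepsilon_1,\qquad\eta Lr\le\varepsilon_1,\qquad e_*:=1+\omega+\|Z-\gamma\hat Z\|_F\le\varepsilon_1r.\tag{C.1}$$
*Then, from $t_0$ on, the loss decreases to zero and $\|M_t-M^{a,b}(\gamma_t)\|\lesssim e_*$. Moreover, all conclusions of Theorem 3 hold.*

*Proof.* The exponents hidden in $\lesssim$ below do not depend on $K_1$, which is chosen last.

*The potential.* Write $q^\star=q^\star(\gamma)$ and $Q^\star=m^*q^\star$. Note that $\xi=m(Z-\gamma\hat Z)$. Define
$$F=\sum_jq_j^\star(\xi_j+\log q_j^\star).$$
Suppose $L<1$. By (A.3), $|F-\mathrm{KL}(q^\star\|q)|\le L$ and every $\xi_j\ge-1$. The nonnegative terms $q_j^\star(\xi_j+1)$ sum to at most $F+1+2\log n$. Since $q_j^\star\ge n^{-4}$, we get the first of the bounds
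$$\|Z-\gamma\hat Z\|_F\le\|\xi\|_2\lesssim2+F,\qquad F\le\|\xi\|_\infty\le2\|Z-\gamma\hat Z\|_F.\tag{C.2}$$
The second is immediate from the definition. Some index $j$ has $\log(q_j^\star/q_j)\ge\mathrm{KL}(q^\star\|q)\ge F-L$. Hence
$$\|q^\star-q\|_2\ge n^{-4}\big(1-e^{L-F}\big).\tag{C.3}$$

*The induction.* We show that for all $t\ge t_0$ the loss has decreased at every epoch since $t_0$, and
$$\omega_t\le\omega_{t_0}+1,\qquad F_t\le\max\{F_{t_0},3\}.$$
Assume this up to epoch $t$. By (C.2) and Lemma B.1,
$$1+\|\xi_t\|_2+\|M_t-M^{a,b}(\gamma_t)\|\lesssim e_*\le\varepsilon_1r_t.\tag{C.4}$$
The function $x(s+\log(1/x))$ increases on $(0,1/e)$, so $\bar\eta_tr_t\le\eta L_tr_t\le\varepsilon_1$. For large $K_1$, $M_t$ is therefore regular at level $\gamma_t$, and Lemma B.2 applies. The same is true at all earlier epochs since $t_0$.

By (B.5), $L_{t+1}<L_t$. Summing (B.5) gives $\omega_{t+1}-\omega_{t_0}\lesssim\eta L_{t_0}\le\varepsilon_1$. So $\omega_{t+1}\le\omega_{t_0}+1$ for large $K_1$.

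It remains to bound $F_{t+1}$. We drop the index $t$. From (B.4) and $0\le1-\ell/L\le L$,
$$\gamma^+-\gamma=\bar\eta\langle Q,\mathcal TQ\rangle+O_n\big(\bar\eta r(L+\bar\eta r)\big).$$
In particular, $0\le\gamma^+-\gamma\lesssim\bar\eta r$ and $\|\xi^+\|_2\lesssim e_*$. By Lemma A.1, $q^\star$ and its entropy change by $O_n(\bar\eta)$ during the epoch. Therefore
$$\begin{aligned}F^+-F&=\langle Q^\star,Z^+-Z\rangle-(\gamma^+-\gamma)+O_n(\bar\eta e_*)\\&=\bar\eta\langle Q^\star-Q,\mathcal T_\gamma Q\rangle+O_n\big(\bar\eta e_*+\bar\eta r(L+\bar\eta r)\big),\end{aligned}$$
where (C.4) was used to replace $\mathcal T$ by $\mathcal T_\gamma$.

By (A.4), $\mathcal T_\gamma Q^\star$ is a multiple of $\hat Z$. By (A.1), $\langle Q^\star-Q,\hat Z\rangle=0$. Hence
$$\langle Q^\star-Q,\mathcal T_\gamma Q\rangle=-\langle Q^\star-Q,\mathcal T_\gamma(Q^\star-Q)\rangle\le-r\|q^\star-q\|_2^2.$$
So, for an absolute constant $K$,
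$$F^+-F\le\bar\eta r\big(\zeta-\|q^\star-q\|_2^2\big),\qquad\zeta:=n^K\Big(\frac{e_*}r+L+\eta Lr\Big)\le3n^K\varepsilon_1.\tag{C.5}$$
Take $K_1$ large enough that $\zeta\le n^{-8}/4$. If $F\ge2$, then (C.3) and (C.5) give $F^+\le F$. If $F<2$, then (C.5) gives $F^+\le3$. This closes the induction.

*Convergence of the dual variables.* By (B.5), $\eta L^2\lesssim L-L^+$. So $L_t\to0$ and $\gamma_t\to\infty$. By (C.4) and (2),
$$M_t=\gamma_t\hat M+O(1).$$
Also $\zeta_t\to0$ and $\bar\eta_tr_t\to0$, while $\sum_t\bar\eta_tr_t=\infty$ because $\gamma^+-\gamma\lesssim\bar\eta r$.

Fix $\nu>0$. For large $t$, (C.3) and (C.5) show that whenever $F\ge\nu$, it drops by at least a fixed positive multiple of $\bar\eta r$. In every case it rises by at most $o(1)$. Hence $\limsup F_t\le\nu$. Since $\nu$ is arbitrary, $\mathrm{KL}(q^\star\|q)\to0$. By Pinsker's inequality and Lemma A.1,
$$q_t\to\beta/\|\hat Z\|_*,\qquad Q_t\to VU^\top/\|\hat Z\|_*.$$

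*The rate.* At $\hat M$, the operator $\mathcal T$ maps $VU^\top$ to $2\hat Z$. So $\langle Q,\mathcal TQ\rangle\sim2\gamma/\|\hat Z\|_*$. Put $x=1/L$ and $\lambda=2\eta/\|\hat Z\|_*$. Since $\ell\sim L\sim L^+$, equation (B.4) gives
$$x^+-x=(\lambda+o(1))\log x.$$
The increments of $x/\log x$ thus tend to $\lambda$. Hence $x_t/\log x_t\sim\lambda t$, and so $x_t\sim\lambda t\log t$. This gives the asymptotics of the loss and of $M_t$. Finally, by (A.3),
$$m_j(t)=\gamma_t-\log q_j(t)+o(1)=\log(2\eta t\log t)-\log\beta_j+o(1).\qquad∎$$

### C.2 Proof of Theorem 3

For $\eta_0>0$, let $\mathcal U(\eta_0)$ be the set of $M\succeq0$ on $\mathcal E$ that satisfy, with $\gamma=\log(1/L)$,
$$L<\varepsilon_1,\qquad\eta_0L\gamma<\varepsilon_1,\qquad1+\|M^{1/2}JM^{1/2}\|+\|Z-\gamma\hat Z\|_F<\varepsilon_1\gamma.$$
This set is relatively open. Its points satisfy (C.1) with $a=b=0$ for every $\eta\le\eta_0$.

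**Lemma C.2.** *If a sequence of Gram matrices satisfies $M/\alpha\to\hat M$ with $\alpha\to\infty$, then it eventually lies in $\mathcal U(\eta_0)$.*

*Proof.* All margins are $(1+o(1))\alpha$. So $\gamma\sim\alpha$, $L\gamma\to0$ and $\|Z-\gamma\hat Z\|_F=o(\gamma)$. The range of $\hat M$ consists of the vectors $(Vx,Ux)$, and the bilinear form $J$ vanishes on this subspace. Hence $\hat M^{1/2}J\hat M^{1/2}=0$. By continuity, $\|M^{1/2}JM^{1/2}\|=o(\gamma)$. ∎

Theorem 3 follows from Lemma C.2 with $\eta_0=\eta$ and Proposition C.1. ∎

### C.3 Proof of Theorem 1

The constant $K_1$ is now fixed, and $C$ is chosen last. Since $\|Z_0\|\le\varepsilon s$ and $\varepsilon s\ge1$,
$$L_0\le n(\log k+2\varepsilon s)\lesssim\varepsilon s.$$
Let $t_0\le\infty$ be the first epoch with $L\le\varepsilon_1$.

*Before $t_0$.* We claim that $\|M_t-M^{a,b}(0)\|\le\sqrt\varepsilon\,s$ for all $t\le t_0$. Suppose this holds up to some $t<t_0$. For large $C$, all these iterates are regular at level $0$ and have $\bar\eta\mu\lesssim\eta s\le\varepsilon$. So Lemma B.2 applies to them. They also have $\ell\ge1-e^{-\varepsilon_1}\ge\varepsilon_1/2$. By (B.3) and (B.5),
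$$\|M^+-M\|\lesssim\bar\eta\mu\lesssim L-L^+.$$
Summing gives $\|M_{t+1}-M_0\|\lesssim L_0\lesssim\varepsilon s$. For large $C$, this proves the claim at $t+1$. Each of these epochs also has $\eta s\lesssim L-L^+$, so $t_0$ is finite.

*At $t_0$.* For $t\le t_0$, we have $\|Z_t\|\le\sqrt\varepsilon\,s$ and $L_t\ge\frac12e^{-2\|Z_t\|}$. Hence $\gamma_t\lesssim\sqrt\varepsilon\,s$.

At epoch $t_0$, write $\theta=\Omega M^{1/2}$ with $\Omega$ an isometry. Since $\|M^{1/2}-M^{a,b}(0)^{1/2}\|\le\varepsilon^{1/4}\sqrt s$,
$$\omega\le\|\Delta-\Omega\operatorname{diag}(aP,-bI)\Omega^\top\|\lesssim\varepsilon^{1/4}s.$$
Thus $e_*\lesssim\varepsilon^{1/4}s$. Also $\eta Lr\le\eta(s+1)\le2\varepsilon$. So (C.1) holds for large $C$, and Proposition C.1 completes the proof of statements 1 and 3.

For statement 2, the error is $O_n(\varepsilon^{1/4}s)$ after $t_0$, by Proposition C.1. Before $t_0$ it is $O_n(\sqrt\varepsilon\,s)$, by the claim and the bound $\|M^{a,b}(\gamma)-M^{a,b}(0)\|\le2\sqrt n\,\gamma$. Both are at most $s/10$ for large $C$. ∎

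### C.4 Proof of Theorem 2

Fix $a,b\ge0$ with $s>0$. We first study the gradient flow
$$\dot M=\widetilde GM+M\widetilde G,\qquad M(0)=M^{a,b}(0)=sI+\delta J.$$
It exists for all time because $G$ is bounded. Let $\dot\Phi=\widetilde G\Phi$ with $\Phi(0)=I$. Then $\Phi^\top J\Phi=J=\Phi J\Phi^\top$, and so
$$M=\Phi M(0)\Phi^\top=s\,\Phi\Phi^\top+\delta J.$$
The factor $\theta(t)=\theta(0)\Phi^\top$ has constant $\Delta$ and $\omega=0$. By Lemma B.1 and (A.2),
$$\dot L=-\langle G,\mathcal TG\rangle\le-2s(1-e^{-L})^2/n^2.$$
Thus $L\to0$ and $\operatorname{tr}M\to\infty$. Let $\tau(t)=\int_0^t\ell$. Since $\|\Phi\|\le e^{\sqrt k\,\tau}$, also $\tau\to\infty$.

*A growth bound.* We show that
$$\log\|\Phi\|\ge\tau/\|\hat Z\|_*.\tag{C.6}$$
Split the classes into two nonempty groups, with constant class size in each. The flow and its starting point are invariant under permuting examples within a class. They are also invariant under permuting classes, together with their examples, within a group. By uniqueness of solutions, $p_{ci}$ depends only on the groups of $c$ and $y_i$. Hence $G=\bar GY$, where the two diagonal blocks of $\bar G$ are combinations of $I$ and $\mathbf 1\mathbf 1^\top$, and the two off-diagonal blocks are constant.

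Let $v_0$ be a unit zero-sum vector that is constant on each group. Complete it to an orthonormal basis $v_0,\dots,v_{k-2}$ of $\mathbf 1^\perp$ with zero-sum vectors, each supported on one group. These are eigenvectors of $PNP$. Set
$$\lambda_l=\|Y^\top v_l\|_2,\qquad u_l=Y^\top v_l/\lambda_l,\qquad g_l=v_l^\top Gu_l.$$
Then $\hat Z=\sum_l\lambda_lv_lu_l^\top$ is an SVD, and $\sum_l\lambda_lg_l=\langle G,\hat Z\rangle=\ell$. So (C.6) follows by averaging, once we show $\log\|\Phi\|\ge\int_0^tg_l$ for each $l$.

For $l\ge1$, the form of $\bar G$ makes $(v_l,u_l)$ an eigenvector of $\widetilde G$ with eigenvalue $g_l$ at all times. This gives the bound.

For $l=0$, consider the pairs $(xv_0,z)$ in which $z_i$ depends only on the group of $y_i$. They form a subspace invariant under $\widetilde G$. Write $\Phi(t)(v_0,u_0)=(xv_0,z)$. Since $\Phi$ preserves $J$, we have $x^2=\|z\|_2^2$. Since $\Phi$ is invertible and $x(0)=1$, it follows that $x=\|z\|_2$. The vector $v_0$ takes two values of opposite signs, so
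$$g_0=\lambda_0^{-1}\sum_{i}\sum_{c\ne y_i}p_{ci}\,\big(v_0[y_i]-v_0[c]\big)\,v_0[y_i]\ge0.$$
Therefore $\frac d{dt}u_0^\top z=g_0x\ge g_0\,u_0^\top z$. This gives $\|\Phi\|\ge x\ge u_0^\top z\ge\exp\int_0^tg_0$, and (C.6) is proved.

*The flow enters the trapping region.* By (C.6), $\operatorname{tr}M\ge s\,e^{2\tau/\|\hat Z\|_*}-O(1)$. With $\gamma=\log(1/L)$, equation (A.3) gives
$$\frac{d\operatorname{tr}M}{d\tau}=4\langle Q,Z\rangle=4\gamma+4\sum_jq_j\xi_j=4\gamma+O(1).$$
Comparing the two expressions for the growth of $\log\operatorname{tr}M$ yields
$$\limsup_{t\to\infty}\frac{4\gamma}{\operatorname{tr}M}\ge\frac2{\|\hat Z\|_*}.$$
So along some sequence of times tending to infinity, $M/\gamma$ converges to a positive semidefinite matrix of trace at most $2\|\hat Z\|_*$. Its margins are at least $1$, because $\xi_j\ge-L$. By Proposition 1, this limit is $\hat M$. By Lemma C.2, $M(t_1)\in\mathcal U(1)$ at some finite time $t_1$.

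*From the flow to the algorithm.* By (B.3), an epoch is an Euler step of size $\eta$ for this flow, with an error of order $\eta^2$. The error bound is uniform on bounded sets and does not depend on $d$ or the batches. The vector field is locally Lipschitz and $\mathcal U(1)$ is open. By the discrete Grönwall inequality, there is therefore $\varepsilon(a,b)\in(0,1)$ such that
$$\|M_0-M^{a,b}(0)\|\le\varepsilon(a,b),\quad\eta\le\varepsilon(a,b)\quad\Longrightarrow\quad M_{\lfloor t_1/\eta\rfloor}\in\mathcal U(1).$$
Proposition C.1 then gives $M_t/\log t\to\hat M$.

The matrices $M^{a,b}(0)$ with $s_0\le s\le n^C$ form a compact set. Covering it by finitely many balls of radii $\varepsilon(a,b)/2$ gives one tolerance $\varepsilon$ in (3) that works for all of them. Theorem 1 covers $s\ge n^C$. ∎
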